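# Privacy-Preserving Dynamic Assortment Selection with Finite Inventory: The Price of the Last Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that displays a product reveals that the product has not sold out. With finite stock, recommendations therefore leak earlier purchases even when demand is known. We determine the cost of closing this leak under joint differential privacy (JDP). We first prove an exposure law: an $\epsilon$-JDP policy that never oversells can show a product with $k$ remaining units to order $(\epsilon n)^{k/(k+1)}$ of any $n$ customers, and this order is attained. We then characterize the optimal private revenue in multinomial logit markets with bounded stock and small conversion rate $\kappa$. It is given by a linear program in which the $k$-th last unit of a product is shown to each customer with probability at most $\kappa^{1/k\pm o(1)}$. Our policy attains this revenue while learning the utility parameter. In a symmetric market where $\kappa^{-\gamma}$ products are relevant to each customer and $1/\gamma$ is not an integer, privacy costs exactly the last $\lfloor 1/\gamma\rfloor$ units per product in the limit.

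## 1 Introduction

Online platforms increasingly personalize the assortments they offer, and many of the goods involved are scarce. A hotel may have three rooms left for a given night, and a holiday rental has one. Such goods are viewed far more often than they are bought, so selling one unit requires showing it to many customers.

Cho and Sun (2024) introduced privacy-preserving dynamic assortment selection, with hotel search as their application. They consider adversaries who pose as customers and infer a target's purchase from changes in their own recommendations. Their policy privatizes the statistics used for learning and then applies the billboard lemma to obtain JDP. Supply in their model is unlimited.

Finite stock opens a second channel for the same attack. An adversary can browse before and after the target, buy nothing, and see which product has disappeared. Private estimation does not close this channel, because the platform must stop showing a sold-out product whatever it believes about demand. To disguise stock-outs it must sometimes withdraw products that it could still sell. This paper determines how much revenue that requires.

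### 1.1 Our Contributions

**Methodological Contributions:** We propose `LadderMNL`, which never oversells and satisfies joint zero-concentrated differential privacy (zCDP), even with one unit per product. The policy checks the availability of a secret random set of products for each customer. Each check may withdraw the product, with a probability that rises geometrically with its sales. This design goes beyond the billboard lemma, and it has to: a zCDP billboard policy that never oversells can display a product only as many times as it has units (Proposition 1).

**Theoretical Contributions:** Theorem 2 gives the largest expected number of displays of a product with $k$ units to $n$ customers. It requires no choice model.

| Policies that never oversell | Displays |
|---|---|
| Billboard | $k$ |
| $\epsilon$-JDP | $\Theta_k\big((\epsilon n)^{k/(k+1)}\big)$ |
| $\rho$-joint zCDP, fixed $\rho$ | $n^{k/(k+1)+o(1)}$ |
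| Non-private | $n$ |

Theorem 4 turns this law into upper and lower bounds on revenue that hold market by market. Privacy adds one family of constraints to the usual fluid program: the display probability of the $k$-th last unit is capped at $\kappa^{1/k\pm o(1)}$. As a result, revenue undergoes a separate phase transition for each unit of stock (Corollary 1).

### 1.2 Related Literature

**Dynamic Assortment Selection:** Fluid benchmarks and personalized assortments under inventory constraints are studied by Gallego et al. (2004) and Golrezaei et al. (2014), without privacy. Our policy raises a product's sampling rate as its survival probability falls. This device comes from online rounding; see Cohen and Wajc (2018).

**Differentially Private Contextual Bandits:** Shariff and Sheffet (2018), Cho and Sun (2024), Sarmasarkar (2026) and Zhou (2026) bound the cost of private learning without inventory. That cost is sublinear in the horizon. The cost found here can be a constant fraction of revenue, and it remains when nothing has to be learned.

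Closest to our privacy analysis is Luu (2026), who separates JDP from privacy with visible actions by exploiting a user's hidden random action. That work builds on amplification by subsampling and random allocation (Balle et al., 2018; Feldman and Shenfeld, 2025). We use the same principle. Our likelihood ratios, however, are dependent and can vanish.

**Private Allocation and Monitoring:** Hsu et al. (2014) and Huang and Zhu (2018) obtain near-optimal jointly private allocations when supply is large, and prove worst-case lower bounds on supply. Yang et al. (2026) study private online allocation with budgets. In allocation models the mechanism decides what each agent consumes. In assortment selection, a customer can observe availability and consume nothing, which is what produces our exponents.

Dwork et al. (2010) and Cohen et al. (2024) prove logarithmic lower bounds for counters and threshold monitors with public outputs. Like the latter, our lower bound inserts one event at a time. Here an inserted buyer has an effect only if the policy secretly shows her the product. We handle this with a record-time argument in the spirit of Riesz's rising sun lemma. We know of no earlier version of Theorem 2 or Theorem 4.

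### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. The Rényi divergence of order $b$ is $D_b$. Two laws $P,Q$ are *$\rho$-close* if $D_b(P\|Q)$ and $D_b(Q\|P)$ are at most $\rho b$ for all $b>1$. Unless stated otherwise, $C$ is a constant depending only on the assortment size $K$ and the stock bound $c$. It may change from line to line.

## 2 Problem Setting

### 2.1 Multinomial Logit Choice with Finite Inventory

There are $N$ products, and product $i$ starts with $c_i\in[c]$ units. Customer $t\in[T]$ has a *record* with two parts:

- a context $z_t=(x_{ti},r_{ti})_{i\in[N]}$, with features $x_{ti}\in\mathbb R^d$ of norm at most one and revenues $r_{ti}\in[0,1]$;
- a ranking of the products and the outside option $0$.

The platform sees $z_t$ and offers a set $S_t$ of at most $K$ products. The customer picks her favorite element of $S_t\cup\{0\}$. The platform observes this choice but not the ranking.

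A policy is *feasible* if, on every record sequence, it almost surely never shows a sold-out product. This is equivalent to never overselling, since any displayed product could be ranked first.

Revenue is evaluated in a *market*. Records are i.i.d., the context law is known, and choices follow the multinomial logit (MNL) model

$$
p(i\mid S,z)=\frac{v_i(z)}{1+\sum_{j\in S}v_j(z)},\qquad v_i(z)=\kappa\exp(x_i^\top\theta^*),\qquad \|\theta^*\|\le1 .
$$

The parameter $\theta^*$ is unknown, and the baseline conversion rate $\kappa$ is known. This is the choice model of Cho and Sun (2024) with outside-option weight $1/\kappa$.

### 2.2 Joint Differential Privacy

**Definition 1.** Let $S_{-t}=(S_s)_{s\ne t}$. A policy is *$\rho$-joint zCDP* if, for every $t$ and all record sequences $U,U'$ differing only at $t$, the two laws of $S_{-t}$ are $\rho$-close. It is *$(\epsilon,\delta)$-JDP* if instead

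$$
\mathbb P_U(S_{-t}\in E)\le e^\epsilon\,\mathbb P_{U'}(S_{-t}\in E)+\delta
$$

for all events $E$. When $\delta=0$ we write $\epsilon$-JDP.

Let $\mathrm{OPT}_\rho$ be the supremum of expected revenue over feasible $\rho$-joint zCDP policies, including those that know $\theta^*$. Let $\mathrm{OPT}_\infty$ be the same supremum without privacy.

A *billboard policy* has the form $S_t=f_t(z_t,\mathcal B(U))$, where each $f_t$ is deterministic and the mechanism $\mathcal B$ has $\rho$-close laws on neighboring sequences.

**Proposition 1.** *For any finite $\rho$, a feasible billboard policy almost surely displays product $i$ at most $c_i$ times. Its expected revenue is at most $e\kappa cN$.*

The proof is a null-set argument, also used by Dinitz et al. (2025, Proposition 7) for edge-private matchings.

## 3 Methodology

The policy is guided by a linear program. Let $y_{ik}(z)$ represent the probability of showing product $i$ to a customer with context $z$ while selling its $k$-th last unit. For caps $q=(q_1,\dots,q_c)$, define

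$$
\begin{aligned}
V(q)=\max_y\quad & T\,\mathbb E\sum_{i\in[N]}\sum_{k\le c_i} r_i\,v_i(z)\,y_{ik}(z)\\
\text{subject to}\quad & T\,\mathbb E[v_i(z)y_{ik}(z)]\le1,\qquad \sum_{i,k}y_{ik}(z)\le K,\qquad 0\le y_{ik}(z)\le q_k .
\end{aligned}\tag{1}
$$

The last two constraints hold for every $z$. Without the caps, (1) is the standard fluid relaxation up to a factor $1+eK\kappa$. Note that $V(q)\le\min\{cN,\,eK\kappa T\}$.

### 3.1 Main Algorithm: `LadderMNL`

The inputs are $\rho\in(0,1]$, an accuracy $\alpha$ such that $1/\alpha\ge10$ is an integer, caps $q_k\le\alpha^4/(2c)$, and a pilot length $T_0$. Set

$$
R=\alpha^{-2},\quad M=\frac c\alpha,\quad \eta=\alpha^3\kappa,\quad \Gamma_k=\eta^{-1/k},\quad T_1=\Big\lfloor\frac{T-T_0}{M}\Big\rfloor,\quad \pi_m=1-\frac{(1-\alpha)(m-1)}{T_1}.
$$

If $T_0>N$ or $T_1<1$, the policy shows nothing.

**Algorithm 1: `LadderMNL`**

1. **Pilot.** For $t\le T_0$, show product $t$ alone and then retire it permanently. Compute $\hat\theta$ by `PrivateSGD`.
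2. **Plan.** Let $y$ solve (1) with $v_i$ replaced by $\hat v_i=\kappa\exp(x_i^\top\hat\theta)$.
3. **Schedule.** Form $M$ epochs of $T_1$ customers each. Leftover customers see nothing. Draw independent $\tau_i$ uniformly from $\{2,\dots,M+c\}$. For $k\le c_i$, product $i$ *runs stage $k$* in epoch $\tau_i-k$, if that epoch exists.
4. **Start of an epoch.** Give each running product a sales counter $j_i=0$. The product is *closed* if it has been retired and *open* otherwise.
5. **The $m$-th customer of the epoch,** with context $z$:
   - *Call* each running product $i$ independently with probability $\nu_i=(1-6\alpha)RM\,y_{ik}(z)/\pi_m$, where $k$ is its stage.
   - Apply `PrivateStock` to each called product. Those answering "yes" are *candidates*.
   - Shortlist the $KR$ candidates with the largest $r_i\hat v_i$, or all candidates if there are fewer. Split them into $R$ groups of size at most $K$, possibly empty.
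   - With probability $\alpha$, show nothing. Otherwise show a uniformly random group.
   - If the customer buys $i$, increase $j_i$ by one.
6. **End of an epoch.** Retire each running product independently with probability $\min\{1,\alpha^{2-j_i}\}$.

Since $\pi_m\ge\alpha$, the call probabilities satisfy

$$
\nu_i\le cq_k/\alpha^4\le 1/2,\qquad \sum_i\nu_i\le cK/\alpha^4.\tag{2}
$$

### 3.2 Intuitive Overview of the Withdrawal Ladder

Suppose a customer sees a product with probability $q$, and nobody else knows whether she did. Her purchase can then multiply the probability of a later withdrawal by about $1/q$ without being detected.

With no stock left, the withdrawal probability must be one. With one unit left it can be about $q$ per display, and with $k$ units about $q^k$. A sale takes about $1/\kappa$ displays. The $k$-th last unit is therefore sold before withdrawal when $q^k\ll\kappa$.

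Stage $k$ aims to sell one unit and holds the other $k-1$ as a buffer. The buffer is rarely used, and later stages sell it under tighter caps. The random schedule keeps all stages available throughout the horizon.

### 3.3 Design and Analysis of Privacy Algorithms

**Algorithm 2: `PrivateStock`** (for a called product $i$ in stage $k$)

1. If $i$ is open, close it for the rest of the stage with probability $\min\{1,\Gamma_k^{\,j_i-k}\}$.
2. Answer "yes" if $i$ is still open, and "no" otherwise.

**Algorithm 3: `PrivateSGD`**

1. Set $\theta_1=0$ and $\mu=\kappa\sigma_0/4$, with $\sigma_0$ from Assumption 1 below.
2. For $t\le T_0$, let $Y_t$ indicate a purchase and let $p_t(\theta)$ be its model probability. Draw $\xi_t\sim\mathcal N(0,(2/\rho)I)$. Let $\theta_{t+1}$ be the projection onto the unit ball of
$$\theta_t-\frac{(p_t(\theta_t)-Y_t)x_{tt}+\xi_t}{\mu t}.$$
3. Output $\hat\theta=\theta_{T_0+1}$.

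Algorithm 3 is standard noisy gradient descent. We do not use the objective perturbation result of Cho and Sun (2024).

**Theorem 1 (Feasibility and privacy).** *`LadderMNL` is feasible. There is $c_0>0$, depending only on $K$ and $c$, such that it is $\rho$-joint zCDP whenever $q_k\le c_0\rho\,\alpha^8\kappa^{1/k}$ for all $k$.*

The condition involves neither $N$ nor $T$.

## 4 Revenue Analysis

We first show that no private policy improves on the exponent of the ladder.

**Theorem 2 (Exposure law).** *Fix a record sequence, a product $i$, a set $I$ of $n\ge1$ customers, and $k\ge1$. Let $D$ count the members of $I$ who are shown $i$ while at most $k$ units remain.*

*(a) Suppose the policy is $(\epsilon,\delta)$-JDP and, on every record sequence, shows a sold-out product with probability at most $\delta$. Then for all $\beta\in(0,1]$,*

$$
\mathbb E D\le 2\beta n+\Big[20k\Big(1+\frac{e^\epsilon-1}{\beta}\Big)\Big]^k+(3n)^{k+2}\delta .\tag{3}
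$$

*(b) Let $\epsilon\le1$ and $\epsilon n\ge(60k)^{k+1}$. Every feasible $\epsilon$-JDP policy has*

$$\mathbb ED\le121k\,(\epsilon n)^{k/(k+1)}.$$

*For one product with $k$ units and $n$ customers, some feasible $\epsilon$-JDP policy has $\mathbb ED\ge(\epsilon n)^{k/(k+1)}/20$ when nobody buys.*

*(c) For every $\zeta>0$, every feasible $\rho$-joint zCDP policy has $\mathbb ED\le C_{k,\rho,\zeta}\,n^{k/(k+1)+\zeta}$.*

The proof of (3) changes only rankings, so the bound holds even when contexts are public. It also tolerates a negligible probability of overselling.

To learn $\theta^*$ we use a covariance condition like that of Cho and Sun (2024). Features may be dependent across products.

**Assumption 1.** For every $i$, $\lambda_{\min}(\mathbb E[x_{ti}x_{ti}^\top])\ge\sigma_0>0$.

**Theorem 3 (Revenue of the policy).** *Under Assumption 1, let $\kappa\le(\alpha^2/(40K))^c$ and $T_0=\lceil48d/(\rho\sigma_0^2\kappa^2\alpha^3)\rceil$. Then `LadderMNL` has expected revenue at least*

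$$V(q)-C\alpha(N+\kappa T)-CT_0 .$$

Together these results characterize the optimal private revenue.

**Theorem 4 (Optimal private revenue).** *Fix $K$, $c$, $\rho\in(0,1]$ and $\zeta\in(0,1/c)$, and put*

$$q^-_k=\kappa^{1/k+\zeta},\qquad q^+_k=\kappa^{1/k-\zeta}.$$

*There are $C,\kappa_0>0$, depending only on $K,c,\rho,\zeta$, such that every market satisfying Assumption 1 and $\kappa\le\kappa_0$ has*

$$
V(q^-)-C\kappa^{\zeta/9}(N+\kappa T)-\frac{Cd}{\sigma_0^2\kappa^3}\ \le\ \mathrm{OPT}_\rho\ \le\ V(q^+)+C\kappa^{\zeta/4}N .
$$

*`LadderMNL` attains the lower bound without knowing $\theta^*$.*

Supply and demand are comparable when $\kappa T$ is of order $N$. In that regime all error terms are $o(N)$ as $\kappa\to0$ and $N\kappa^3\to\infty$, with $d$ and $\sigma_0$ fixed.

**Remark 1 (Scope).** Theorem 4 identifies the exponent of $\kappa$ in every cap for fixed $K$, $c$ and $\rho$. It does not identify the optimal dependence of the caps on $\rho$. The policy uses the context law to solve (1). As in Cho and Sun (2024), privacy is defined over fixed record sequences.

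## 5 Two Illustrative Markets

In both markets $c_i=c$ and Assumption 1 holds. We let $\kappa\to0$ and $N\kappa^3\to\infty$, with $K,c,\rho,d,\sigma_0$ fixed.

### 5.1 Limited Consideration Sets

Let $\theta^*=0$ and $T=\lceil cN/(K\kappa)\rceil$. Each customer has $r_{ti}=1$ on a uniformly random set of $\Delta=\lceil\kappa^{-\gamma}\rceil\le N$ products, and $r_{ti}=0$ elsewhere.

**Corollary 1.** *If $\gamma>0$ and $1/\gamma$ is not an integer, then*

$$
\frac{\mathrm{OPT}_\infty}{N}\to c,\qquad \frac{\mathrm{OPT}_\rho}{N}\to\big(c-\lfloor1/\gamma\rfloor\big)_+ .
$$

With three units per product, the limiting share of revenue that survives privacy is as follows.

| $\gamma$ | $(0,1/3)$ | $(1/3,1/2)$ | $(1/2,1)$ | $(1,\infty)$ |
|---|---|---|---|---|
| $\mathrm{OPT}_\rho/\mathrm{OPT}_\infty$ | $0$ | $1/3$ | $2/3$ | $1$ |

Thus privacy can destroy almost all revenue even when every customer has a diverging number of perfect substitutes. The number of substitutes must be large relative to the number of displays needed for a sale.

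### 5.2 Independent Features

Now let the $x_{ti}$ be i.i.d. across customers and products from a fixed law, as Cho and Sun (2024) assume. Let $r_{ti}=1$ and $\kappa T=\Theta(N)$.

**Corollary 2.** *In this market $\mathrm{OPT}_\rho/\mathrm{OPT}_\infty\to1$, while every feasible billboard policy earns $O(\kappa)\,\mathrm{OPT}_\infty$.*

---

# Supplementary Materials

Section S.1 contains the privacy analysis and Section S.2 proves the exposure law. Section S.3 proves the revenue results. The standard facts we use are collected in Lemma S2 of Section S.4.

## S.1 Proofs of Privacy Analysis

### S.1.1 Proof of Proposition 1

Fix the contexts. Displaying $i$ more than $c_i$ times is then an event determined by $\mathcal B(U)$. By feasibility, it has probability zero when every customer ranks $i$ first.

Laws that are $\rho$-close have the same null sets. Changing the rankings one at a time shows that the event has probability zero for all rankings. Finally, each display earns at most $e\kappa$ in expectation. ∎

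### S.1.2 A Mixture Lemma

**Lemma S1.** *Under a law $P$, let $L_i\in[0,\bar L_i]$ satisfy $\mathbb E\prod_{i\in J}L_i=1$ for every set $J$. Let $h_i\ge0$ satisfy $\sum_ih_i\le1-\alpha$ and $h_i\bar L_i\le s$, where $\alpha\le1/10$ and $0<s\le1$. Then the law with density*

$$L=1+\sum_ih_i(L_i-1)$$

*with respect to $P$ is $Cs\log^2(1/\alpha)$-close to $P$, for an absolute constant $C$.*

*Proof.* Write $X=L-1$, $\ell=\log(1/\alpha)$ and $\varphi(b)=\log\mathbb EL^b$.

**Step 1. Exponential moments.** By convexity,

$$
e^{\lambda h_iL_i}\le1+L_i\,\frac{e^{\lambda h_i\bar L_i}-1}{\bar L_i}.
$$

Multiply over $i$ and take expectations. By the hypothesis on products, every $L_i$ on the right can be replaced by one. Since $e^x-1-x\le x^2$ for $x\le1$, we obtain

$$
\log\mathbb Ee^{\lambda X}\le\sum_i\frac{e^{\lambda h_i\bar L_i}-1-\lambda h_i\bar L_i}{\bar L_i}\le\lambda^2s\qquad\text{for all }\lambda\le1/s .\tag{S1}
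$$

Taking $\lambda=\pm s^{-1/2}$ also gives $\mathbb EX^4\le24e\,s^2$.

**Step 2. Positive moments.** For $0<b\le1/s$, the inequality $L^b\le e^{bX}$ gives $\varphi(b)\le sb^2$. For $b>1/s$, use $\log L\le\log(bs)+L/(bs)-1$ and (S1) at $\lambda=1/s$. This gives

$$\varphi(b)\le b\log(bs)+2/s-b\le sb^2 .$$

**Step 3. Negative moments.** We have $L\ge\alpha$, and convexity gives $-\log L\le-2\ell X$ when $L\le1$. For $b\ge1$, Taylor's theorem therefore yields

$$
L^{-b}\le1-bX+b^2X^2\big(1+e^{-6b\ell X}\big).
$$

By $\mathbb EX=0$, Cauchy–Schwarz and (S1),

$$\mathbb EL^{-b}\le1+Csb^2e^{72s\ell^2b^2}\le e^{C's\ell^2b^2}.$$

**Step 4. All orders.** We have shown $\varphi(b)\le wb^2$ for $|b|\ge1$, with $w=Cs\ell^2$. The function $\varphi$ is convex and vanishes at $0$ and $1$. Using its chords on $[-1,0]$ and $[1,2]$, we get $\varphi(b)\le4wb(b-1)$ for all $b\notin[0,1]$.

For $b>1$, the two Rényi divergences are $\varphi(b)/(b-1)$ and $\varphi(1-b)/(b-1)$. Both are at most $4wb$. ∎

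### S.1.3 Proof of Theorem 1

**Step 1. Feasibility.** We claim that an unretired product begins stage $k$ with at least $k$ units. This holds at its first stage. Once $j_i=k$, every call answers "no", so the stage never displays a sold-out product. The product escapes retirement only if $j_i\le1$, which leaves at least $k-1$ units for the next stage.

**Step 2. Pilot and leftover customers.** A pilot record changes one gradient by at most $2$ in norm. Hence $\hat\theta$ has $\rho$-close laws by Lemma S2(i) and (ii). Pilot products are retired regardless of sales, so other customers' assortments depend on that record only through $\hat\theta$. Leftover customers affect nothing.

**Step 3. The future transcript.** Let the target $t$ belong to an epoch. Condition on the schedule and on everything before her arrival. These have the same law under the two neighboring sequences.

Define the *transcript* to consist of all calls, answers, assortments, choices and retirement decisions after her choice. It omits the counters, and it does not say whether a product answering "no" was already closed. It suffices to show that the two transcript laws are $\rho$-close.

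Let $\chi_i$ be the counter and the open or closed status of a running product $i$. Let $P_\chi$ be the transcript law when the state just after the target's choice is $\chi$. Its mass function factors as

$$
P_\chi(\omega)=f_0(\omega)\prod_if_i(\omega;\chi_i).\tag{S2}
$$

Here $f_i$ is the product of the conditional probabilities of the remaining answers of $i$ in this epoch and of its retirement decision at the end of the epoch. All other conditional probabilities are determined by the preceding transcript and do not involve $\chi$.

We compare three laws:

- $P_0$, under which the target leaves the state unchanged;
- $P_1$, under which only the closures caused by her calls are applied;
- $P_2$, the true law, under which her purchase is also applied.

The law $P_0$ does not depend on her record.

**Step 4. The effect of her calls.** Let $\eta_i$ be the current closing probability of an open product $i$. The target closes these products independently, with probabilities $\nu_i\eta_i$.

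The only effect on the transcript is at the next call of $i$ in this epoch, if there is one. There the probability of "no" changes from $\eta_i$ to $\eta_i+\nu_i\eta_i(1-\eta_i)$. The probabilities of both answers are multiplied by factors in $[1-\nu_i,1+\nu_i]\subseteq[e^{-2\nu_i},e^{2\nu_i}]$.

Future calls are independent of the state, so we may condition on them and compose over products. By Lemma S2(i) and (iii), together with (2), $P_1$ and $P_0$ are $\rho_1$-close with

$$\rho_1=2\sum_i\nu_i^2\le2c^2Kc_0\rho .$$

**Step 5. The effect of her purchase.** Condition on the state $\chi$ after her closures. A product that is open in $\chi$ was called with conditional probability $\nu_i(1-\eta_i)/(1-\nu_i\eta_i)\le\nu_i$. Whatever her ranking, she therefore buys $i$ with conditional probability $h_i\le\nu_i/R$. Also $\sum_ih_i\le1-\alpha$, because she may be shown nothing.

For $h_i>0$, let $L_i$ be the ratio by which $f_i$ changes when $j_i$ is increased by one. Its factors are bounded as follows:

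- each "yes" contributes at most $1$;
- the first "no" contributes at most $\Gamma_k$, and later ones contribute $1$;
- the retirement decision contributes at most $1/\alpha$.

No transcript of probability zero acquires positive probability, and $0\le L_i\le\bar L_i:=\Gamma_k/\alpha$.

By (S2), $\prod_{i\in J}L_i$ is the density, with respect to $P_\chi$, of the law obtained by increasing all counters in $J$. It therefore has mean one. The true conditional law has density $1+\sum_ih_i(L_i-1)$, and

$$
h_i\bar L_i\le\frac{cq_k}{\alpha^2}\cdot\frac{\kappa^{-1/k}}{\alpha^4}\le cc_0\rho\alpha^2 .
$$

Apply Lemma S1 and average over $\chi$. Since $\alpha^2\log^2(1/\alpha)\le1$, the laws $P_2$ and $P_1$ are $\rho_2$-close with $\rho_2\le Cc_0\rho$.

**Step 6. Combining the bounds.** Join the true laws for the two records through $P_0$. By Lemma S2(v), they are $4(\sqrt{\rho_1}+\sqrt{\rho_2})^2$-close. This is at most $\rho$ when $c_0$ is small enough. ∎

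## S.2 Proof of Theorem 2: Exposure Law

### S.2.1 Proof of Part (a)

**Step 1. The inductive statement.** Number the members of $I$ as $1,\dots,n$ in order of arrival. Other customers may arrive between them. Let $X_s$ indicate that member $s$ is shown $i$. Put $\bar\epsilon=e^\epsilon-1$ and $\Lambda=20k(1+\bar\epsilon/\beta)$. For $0\le\ell\le k$, define

$$
\beta_\ell=\beta\Big(1+\frac\ell k\Big),\qquad \delta_\ell=n(3n)^\ell\delta,\qquad G_\ell(a)=\max_{a-1\le b\le n}\ \sum_{s=a}^b(X_s-\beta_\ell).
$$

Empty sums are zero, so $G_\ell(a)\ge0$ and $G_\ell(n+1)=0$.

Call $B$ an *$\ell$-event at $a$* for a record sequence $U$ if two conditions hold. It is determined by the assortments offered before member $a$ arrives. Under $U$, it implies that at most $\ell$ units of $i$ remain at that time. For $a=n+1$, take that time to be the end of the horizon.

We claim that for every $U$, every $a$ and every such $B$,

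$$
\mathbb E_U[\mathbf 1_B\,G_\ell(a)]\le\Lambda^\ell\,\mathbb P_U(B)+\delta_\ell .\tag{S3}
$$

For $\ell=0$, the variable $\mathbf 1_BG_0(a)$ is at most $n$ and vanishes unless a sold-out product is shown. So (S3) holds. Now let $\ell\ge1$, assume the claim for $\ell-1$, and write $\mathbb P=\mathbb P_U$.

**Step 2. Record times.** For $a\le t\le n$, define

$$
F_t=B\cap\Big\{\sum_{s=b}^{t-1}(X_s-\beta_\ell)>-1\ \text{ for all }a\le b\le t\Big\},\qquad A_t=F_t\cap\{X_t=1\}.
$$

Suppose $B$ holds and the partial sums defining $G_\ell(a)$ reach a strict new maximum at $t$. Then $\sum_{s=b}^t(X_s-\beta_\ell)>0$ for all $a\le b\le t$, so $A_t$ occurs. Each new maximum exceeds the previous one by at most one. Hence

$$
\mathbf 1_B\,G_\ell(a)\le\sum_{t=a}^n\mathbf 1_{A_t}.\tag{S4}
$$

**Step 3. Inserting a buyer.** Obtain $U^t$ from $U$ by moving $i$ to the top of member $t$'s ranking, and write $\mathbb P^t$ for the resulting law. The event $A_t$ is decided before she chooses, so $\mathbb P^t(A_t)=\mathbb P(A_t)$. On $A_t$ she now buys $i$. Thus $A_t$ is an $(\ell-1)$-event at $t+1$ for $U^t$.

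Put $g=2\Lambda^{\ell-1}$ and $H_t=\{G_{\ell-1}(t+1)\le g\}$. The induction hypothesis and Markov's inequality give

$$
\mathbb P^t(A_t\cap H_t)\ge\tfrac12\mathbb P(A_t)-\tfrac12\delta_{\ell-1}.
$$

The event $E_t=F_t\cap H_t$ does not involve member $t$'s assortment, so JDP applies to it. When $X_t=0$, she makes the same choice under both rankings and the two runs coincide. Therefore

$$
\mathbb P(E_t,\,X_t=0)+\mathbb P^t(A_t\cap H_t)=\mathbb P^t(E_t)\le e^\epsilon\,\mathbb P(E_t)+\delta .
$$

Combining the last two displays,

$$
\mathbb P(A_t)\le2\,\mathbb E\big[(\bar\epsilon+X_t)\mathbf 1_{E_t}\big]+2\delta+\delta_{\ell-1}.\tag{S5}
$$

**Step 4. Few of the events $E_t$ can occur together.** Fix an outcome in which at least two occur, and let $t_1<t_2$ be the first and last. Suppose $w$ members lie strictly between them, of whom $x$ are shown $i$. The events $F_{t_2}$ and $H_{t_1}$ give

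$$
\beta_\ell w-1<x\le\beta_{\ell-1}w+g .
$$

Hence $w<k(g+1)/\beta$ and $x\le2k(g+1)+g$. Since $g\ge2$ and $\beta\le1$, it follows that $w+2\le5kg/\beta$ and $x+2\le5kg$. Consequently

$$
\sum_t(\bar\epsilon+X_t)\mathbf 1_{E_t}\le5kg\,(1+\bar\epsilon/\beta)\,\mathbf 1_B=\tfrac12\Lambda^\ell\,\mathbf 1_B .
$$

This bound also holds when at most one $E_t$ occurs. Sum (S5) over $t$, and use (S4) and $n(2\delta+\delta_{\ell-1})\le\delta_\ell$. This proves (S3).

**Step 5. Conclusion.** Let $B_a$ be the event that $a$ is the first member to find at most $k$ units. These events are disjoint, and $B_a$ is a $k$-event at $a$. On $B_a$ we have $D\le2\beta n+G_k(a)$, and $D=0$ if no $B_a$ occurs. Summing (S3) over $a\in[n]$ gives $\mathbb ED\le2\beta n+\Lambda^k+n\delta_k$, which implies (3). ∎

### S.2.2 Proof of Parts (b) and (c)

**Upper bound in (b).** Put $\Gamma=(\epsilon n)^{1/(k+1)}\ge60k$ and $\beta=60k\epsilon/\Gamma\le\epsilon$. Since $e^\epsilon-1\le2\epsilon$, the bracket in (3) is at most $\Gamma$. Hence $\mathbb ED\le(120k+1)\Gamma^k$.

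**Lower bound in (b).** For each customer, call the product with probability $\nu=\epsilon/(8\Gamma)$. At a call after $j$ sales, close it permanently with probability $\Gamma^{j-k}$. Show it if it was called and remains open. This policy is feasible.

For privacy, repeat Steps 3–5 of Section S.1.3 with one product and no retirement. The density of $P_1$ with respect to $P_0$ lies in $[1-\nu,1+\nu]$. The target buys with conditional probability at most $\nu$, and $0\le L_i\le\Gamma$. So the density of $P_2$ with respect to $P_1$ lies in $[1-\nu,1+\nu\Gamma]$. The laws for two records thus differ by a factor of at most

$$\Big(\frac{1+\epsilon/8}{1-\epsilon/8}\Big)^2\le e^\epsilon .$$

If nobody buys, the probability that the product ever closes is at most $n\nu\Gamma^{-k}=1/8$. Therefore $\mathbb ED\ge\frac78n\nu(1-\Gamma^{-k})\ge\Gamma^k/20$.

**Part (c).** Take $\delta=(3n)^{-k-2}$. By Lemma S2(iv), the policy is $(\epsilon,\delta)$-JDP with $\epsilon=\rho+2\sqrt{\rho(k+2)\log(3n)}$. Then $e^{k\epsilon}\le C_{k,\rho,\zeta}\,n^\zeta$. Apply (3) with $\beta=n^{-1/(k+1)}$. The exponent $k/(k+1)$ is attained by part (b) and Lemma S2(iii). ∎

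## S.3 Proofs of Revenue Analysis

### S.3.1 Proof of Theorem 3

If $T_0>N$ or $T_1<1$, then $V(q)\le CT_0$ and there is nothing to prove.

**Step 1. Estimation.** We use the standard recursion for strongly convex stochastic gradient descent (Rakhlin et al., 2012). On the unit ball, $p_t(\theta)(1-p_t(\theta))\ge\kappa/4$. By Assumption 1, the mean gradient at $\theta$ has inner product at least $\mu\|\theta-\theta^*\|^2$ with $\theta-\theta^*$. The noisy gradient has second moment at most $3d/\rho$.

Thus $e_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies

$$
e_{t+1}\le\Big(1-\frac2t\Big)e_t+\frac{3d}{\rho\mu^2t^2}.
$$

Induction gives $e_{t+1}\le3d/(\rho\mu^2t)$. By Markov's inequality, $\|\hat\theta-\theta^*\|\le\alpha$ with probability at least $1-\alpha$.

Condition on such a pilot from now on. Then $e^{-\alpha}\le\hat v_i/v_i\le e^\alpha$. Scaling an optimal solution of (1) by $e^{-\alpha}$ shows that the estimated program has value $\hat V\ge e^{-2\alpha}V(q)$.

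**Step 2. Dominating purchases by independent marks.** For each customer, mark each product independently with probability $e^{2\alpha}\hat v_i/R$.

Given the context and the shortlist, a shortlisted product $i$ is bought with probability at most $v_i/R$. It is the only marked product on the shortlist with probability at least

$$e^{2\alpha}(\hat v_i/R)(1-4K\kappa)\ge v_i/R .$$

We can therefore generate each purchase by thinning the latter event, and then draw the assortment from its conditional law. Under this coupling every purchased product is marked.

Generate closures by comparing independent uniform variables $W_{ti}$ with the closing probability. Say that a running product is *hit* if it is called and either $W_{ti}\le\eta$ or it is marked. An unretired product that has not been hit in the current epoch is open and has $j_i=0$. Given the contexts and the schedule, hits are independent across products and customers.

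**Step 3. Survival.** Let $g_m(z)$ be the probability that product $i$ in stage $k$ is hit by the $m$-th customer of the epoch, given her context $z$. Since $\eta\le e\alpha\hat v_i/R$, we have

$$g_m\le\nu_i(1+5\alpha)\hat v_i/R\le5\alpha^2\kappa .$$

The capacity constraint of the plan and $MT_1\le T$ give

$$
\mathbb Eg_m\le\frac{(1-\alpha)M}{T\pi_m}\le\frac{1-\alpha}{T_1\pi_m}=1-\frac{\pi_{m+1}}{\pi_m}.
$$

So the product is not hit before customer $m$ with probability at least $\pi_m$. Also $\sum_m\mathbb Eg_m\le1/\alpha$.

For a different running product with hit probabilities $g'_m$,

$$
\mathbb E[(1-g_m)(1-g'_m)]\le(1-\mathbb Eg_m)(1-\mathbb Eg'_m)\big(1+20\alpha^2\kappa\,\mathbb Eg_m\big).
$$

Multiply over customers. The probability that neither product has been hit is at most $e^{20\alpha\kappa}\le1+\alpha^2$ times the product of the two marginal probabilities.

**Step 4. The number of candidates.** Fix the $m$-th customer $t$ of some epoch and condition on her context $z$. Let $Z_{ik}$ indicate that all of the following hold:

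- product $i$ runs stage $k$ in this epoch;
- it has not been hit earlier in the epoch, and it passes an independent thinning that makes the probability of this condition exactly $\pi_m$, given the schedule;
- it is called for customer $t$, and $W_{ti}>\eta$.

The thinning is used only in the analysis. We have

$$
\mathbb EZ_{ik}=\frac{(1-6\alpha)(1-\eta)M}{M+c-1}\,R\,y_{ik}(z)\in\big[(1-8\alpha)Ry_{ik}(z),\ Ry_{ik}(z)\big].
$$

For different products, Step 3 and the independence of the $\tau_i$ give $\mathbb E[Z_{ik}Z_{i'k'}]\le(1+\alpha^2)\,\mathbb EZ_{ik}\,\mathbb EZ_{i'k'}$. Different stages of one product exclude each other. Hence $Z=\sum_{i,k}Z_{ik}$ has mean at most $KR$ and variance at most $KR+\alpha^2K^2R^2\le2\alpha^2K^2R^2$. It follows that

$$
\mathbb E(Z-KR)_+\le2\alpha KR .\tag{S6}
$$

**Step 5. Retirement is rare.** After the first sale of a stage, each call closes the product with probability $\Gamma_k\eta$. So the expected number of calls it receives while open with $j_i=1$ is at most $1/(\Gamma_k\eta)$. Each such call leads to a sale with probability at most $e\kappa/R$. A second sale therefore has probability at most $e/(\alpha\Gamma_k)\le\alpha$.

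Given the schedule, a product $i>T_0$ is thus retired before a given stage with probability at most $2c\alpha$. This event depends only on earlier epochs, so it is conditionally independent of $Z_{ik}$.

**Step 6. Summing the revenue.** Every unretired product with $Z_{ik}=1$ is a candidate. The total of $r_i\hat v_i$ over the shortlist is therefore at least

$$
\sum_{i>T_0}\sum_k r_i\hat v_i\,Z_{ik}\,\mathbf 1\{i\text{ unretired}\}-e\kappa\,(Z-KR)_+ .
$$

Given the shortlist, the customer's expected revenue is at least this total times $(1-\alpha)e^{-\alpha}/[R(1+eK\kappa)]$. By Steps 4 and 5, her expected revenue is at least

$$\mathbb E\sum_{i>T_0}\sum_kr_i\hat v_iy_{ik}-C\alpha\kappa .$$

Pilot products contribute at most $cT_0$ to $\hat V$. At most $T_0+M$ customers lie outside the epochs, and they account for at most $eK\kappa(T_0+M)\le CT_0$. Total revenue is thus at least $\hat V-C\alpha\kappa T-CT_0$. Step 1 and $V(q)\le cN$ complete the proof. ∎

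### S.3.2 Proof of Theorem 4

**Step 1. Lower bound.** Take $\alpha=1/\lceil\kappa^{-\zeta/9}\rceil$. For small $\kappa$ we have $\kappa^\zeta\le c_0\rho\alpha^8$ and $\kappa^{1/c}\le\alpha^2/(40K)$. Theorems 1 and 3 then apply with $q=q^-$, and $T_0\le Cd/(\sigma_0^2\kappa^3)$.

**Step 2. The plan induced by a policy.** For any feasible $\rho$-joint zCDP policy, define

$$
y_{ik}(z)=\frac1T\sum_{t=1}^T\mathbb P\big(i\in S_t,\ i\text{ has exactly }k\text{ units at time }t\ \big|\ z_t=z\big).
$$

Then $\sum_{i,k}y_{ik}\le K$, and the policy earns at most $T\,\mathbb E\sum_{i,k}r_iv_iy_{ik}$. Each unit is sold at most once, so $T\,\mathbb E[v_iy_{ik}]\le1+eK\kappa$. In particular, $T\,\mathbb Ey_{ik}\le C/\kappa$.

**Step 3. Contexts that violate a cap earn little.** Fix $i$ and $k$. Let $\mathcal H=\{z:y_{ik}(z)>q_k^+\}$ and $I=\{t:z_t\in\mathcal H\}$. By Markov's inequality,

$$\mathbb E|I|\le\frac{C}{\kappa q_k^+}=C\kappa^{-(k+1)/k+\zeta}.$$

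The set $I$ is fixed once we condition on the records. Apply Theorem 2(c) conditionally, with exponent $b=k/(k+1)+\zeta/8<1$. Jensen's inequality gives

$$
T\,\mathbb E[y_{ik}\mathbf 1_{\mathcal H}]\le C\,\mathbb E\big[|I|^b\big]\le C\,(\mathbb E|I|)^b\le C\kappa^{-1+\zeta/4}.
$$

These displays contribute at most $C\kappa^{\zeta/4}$ to the objective for each pair $(i,k)$.

**Step 4. Upper bound.** Set each $y_{ik}$ to zero on its set $\mathcal H$, and divide by $1+eK\kappa$. The result is feasible for (1) with caps $q^+$. The policy therefore earns at most $(1+eK\kappa)V(q^+)+C\kappa^{\zeta/4}N$. Since $V(q^+)\le cN$, the claim follows. ∎

### S.3.3 Proofs of the Corollaries

**Corollary 1.** A product is relevant to a customer with probability $\Delta/N$. Its $k$-th last unit therefore contributes at most $\min\{1,\kappa T\Delta q_k/N\}$ to (1). The plan $y_{ik}=r_i\min\{q_k,\,N/(\kappa T\Delta)\}$ is feasible and attains this value. Hence

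$$
V(q)=N\sum_{k=1}^c\min\{1,\ \kappa T\Delta q_k/N\},\qquad \kappa T/N\to c/K .
$$

Choose $\zeta<\min\{1/c,\ \min_{k\le c}|\gamma-1/k|\}$. For both $q^-$ and $q^+$, the $k$-th term tends to one if $k>1/\gamma$ and to zero otherwise. Theorem 4 gives the private limit.

For the non-private limit, apply Theorem 3 with fixed $\alpha$ and $q_k=\alpha^4/(2c)$. Eventually $V(q)=cN$. Now let $\alpha\to0$. ∎

**Corollary 2.** Let $\bar v$ be the essential supremum of $v_i$. Then $\mathrm{OPT}_\infty\le\min\{cN,KT\bar v\}=\Theta(N)$.

Put $\Delta=\lceil K\kappa^{-2}\rceil=o(N)$. On the $\Delta$ products with the largest $v_i$, averaging over ties, set

$$
y_{ik}=\frac{K}{c\Delta}\min\Big\{1,\frac{cN}{KT\bar v}\Big\},
$$

and set $y_{ik}=0$ elsewhere. By symmetry this plan is feasible for the caps $q^-$.

Since $\Delta/N\to0$, the $\Delta$-th largest value of $v_i/\bar v$ tends to one in probability. The plan therefore has value $(1-o(1))\min\{cN,KT\bar v\}$. Theorem 4 and Proposition 1 give the two claims. ∎

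## S.4 Technical Lemma

**Lemma S2** (Bun and Steinke, 2016; Mironov, 2017; Steinke, 2022).

(i) *Closeness is preserved by post-processing and by mixing with common weights. Its parameters add under adaptive composition.*

(ii) *The laws $\mathcal N(u,\sigma^2I)$ and $\mathcal N(u',\sigma^2I)$ are $\|u-u'\|^2/(2\sigma^2)$-close.*

(iii) *Two laws whose density ratio lies in $[e^{-\epsilon},e^\epsilon]$ are $\epsilon^2/2$-close.*

(iv) *If $P,Q$ are $\rho$-close and $\delta\in(0,1)$, then $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$, where $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.*

(v) *If $P,Q$ are $\rho_1$-close and $Q,Q'$ are $\rho_2$-close, then $P,Q'$ are $(\sqrt{\rho_1}+\sqrt{\rho_2})^2$-close.*

Part (v) follows by optimizing over $x>0$ in the weak triangle inequality for Rényi divergence (Mironov, 2017):

$$
D_b(P\|Q')\le\frac{b-1/(1+x)}{b-1}\,D_{(1+x)b}(P\|Q)+D_{b+(b-1)/x}(Q\|Q').
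$$
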